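# Simultaneous Prediction in Low-Rank Meta-analysis through Widened Pointwise Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In low-rank meta-analysis, the function of a new study is predicted by conformal intervals that are valid at one covariate value at a time. We ask what these intervals guarantee when they are read together as a band. The answer is a distribution-free, finite-sample analogue of Scheffé's theorem. If the residual functions are exchangeable and have rank $d$, then widening the level $1-\alpha$ intervals by a factor $\lambda>\sqrt d$ gives a band that fails with probability at most $\alpha d(\lambda^2-1)/(\lambda^2-d)$. Equiangular tight frames show that this bound is sharp. For every $\lambda>1$, the optimal constant is within a factor of two of the size of the largest approximate identity matrix of rank $d$, and it is polynomial in $d$ exactly when $\lambda\gtrsim\sqrt d$. A leave-one-out rule achieves this trade-off without knowing $d$, and no band improves on it beyond a universal constant in the level. We also allow estimation errors that do not vanish. Finally, under Dirichlet mixing weights no widening is needed. For a fixed Dirichlet law and a prediction in the span of the bases, the worst-case failure probability has exact order $\alpha\log^{h-1}(e/\alpha)$, where $h$ is the largest number of bases that together carry at most half of the predicted weight.

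Keywords: conformal prediction; equiangular lines; evidence synthesis; optimal design; simultaneous inference

## 1 Introduction

Evidence synthesis increasingly concerns whole functions, such as dose–response curves and conditional average treatment effects. Shi, Imai and Zhang (2026) propose MetaHunt, which models the function of each study as a convex combination of a few latent basis functions and predicts the mixing weights of a new study. They regard simultaneous bands as too conservative, and they report a conformal interval at each covariate value separately.

However, pointwise intervals are usually plotted side by side and read as a band. A reader may conclude that the treatment will help every subgroup of the new population. That conclusion requires the entire function to be covered, and the Bonferroni inequality is of no use on a continuum.

In this paper, we determine how much simultaneous coverage the low-rank structure supplies. For Gaussian residuals of rank $d$, Scheffé's method widens the pointwise intervals by a factor of order $\sqrt d$. We show that the same order suffices under exchangeability alone. For example, widening by $\sqrt{2d}$ gives a failure probability of at most $(2d-1)\alpha$. This requires no moments, smoothness, purity condition, or accurate recovery of the bases.

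We then characterize the trade-off between width and level, give a data-driven widening factor, and prove a matching lower bound for arbitrary bands. Lastly, we treat estimated study-level functions and Dirichlet weights.

**Related Literature**

Scheffé (1953) relies on Gaussianity, which makes all pointwise quantiles proportional to standard deviations. Distribution-free bands are constructed by Lei, Rinaldo and Wasserman (2015) and Diquigiovanni, Fontana and Vantini (2021). The latter calibrate a scaled supremum and note that concatenated pointwise intervals can have very low simultaneous coverage. Related constructions appear in Myllymäki et al. (2017) and Timans et al. (2023). Our Algorithm 1 belongs to this family. To our knowledge, no earlier result bounds the width of a band by pointwise quantiles uniformly over distributions and covariate spaces.

Comparisons with pointwise *moments* are available from the multivariate Chebyshev inequality (Stellato, Van Parys and Goulart, 2017) and from Latała and Nayar (2020). Moments can exceed quantiles by an arbitrary factor, so these results do not control conformal intervals.

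Our proofs draw on several established ideas. Counting exceptional members of an exchangeable sample is the strategy of Barber et al. (2021), and adding several test points to bound moments is familiar from scenario optimization (Campi and Garatti, 2008). Approximate identity matrices have been studied by Welch (1974), Melkman (1984) and Alon (2009), and we claim no new bounds for them. We use the design theorem of Kiefer and Wolfowitz (1960), the tensor powers of Alon (2009) and Barvinok (2014), and the polynomial construction of DeVore (2007).

Einbinder et al. (2024) study conformal prediction with noisy labels. Our Dirichlet analysis adapts the orthant argument of Devroye (1980). Logarithmic factors of the same kind occur for random polytopes (Bárány and Larman, 1988); see Bárány et al. (2020) for general distributions.

## 2 The Setup and Assumptions

A predictor is fitted on training studies. There are $m$ calibration studies $i=1,\dots,m$ and a target $i=0$. Study $i$ has true function $f^{(i)}:\mathcal X\to\mathbb R$, prediction $\tilde f^{(i)}$, and residual $r_i=f^{(i)}-\tilde f^{(i)}$. The set $\mathcal X$ is arbitrary, and suprema over it are assumed measurable. Except in Section 4, the calibration residuals are observed exactly.

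Fix $\alpha\in[1/(m+1),1)$ and put $s=\lfloor\alpha(m+1)\rfloor$. Let $q(x)$ be the $s$-th largest of $|r_1(x)|,\dots,|r_m(x)|$, and define
$$C^\lambda(x)=\big[\tilde f^{(0)}(x)-\lambda q(x),\ \tilde f^{(0)}(x)+\lambda q(x)\big].$$
For $\lambda=1$, this is the split conformal interval used by MetaHunt. A band *fails* if it excludes $f^{(0)}(x)$ for at least one $x$.

### 2.1 Low-rank residuals

**Assumption 1 (Exchangeability).** The functions $r_0,\dots,r_m$ are exchangeable.

**Assumption 2 (Rank).** They lie in a linear space of dimension at most $d$, which may depend on the training data.

**Example 1 (MetaHunt).** Let $f^{(i)}=\sum_{k\le K}\pi_{ik}g_k$ and $\tilde f^{(i)}=\sum_{k\le\hat K}\tilde\pi_{ik}\hat g_k$, where both weight vectors sum to one. Every residual is a linear combination of $g_1-\hat g_1$, the differences $g_k-g_1$, and the differences $\hat g_k-\hat g_1$. Assumption 2 therefore holds with $d=K+\hat K-1$, however inaccurate the estimated bases are.

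Low rank gives no protection to the unwidened band.

**Example 2 (Certain failure).** Let $\tilde f^{(i)}=0$ and $f^{(i)}(x)=\cos(x-\phi_i)$, with independent uniform phases. These functions lie in a triangle, so the model of Example 1 holds with $K=3$. Almost surely $q(\phi_0)<1=r_0(\phi_0)$. Hence $C^1$ fails with probability one.

### 2.2 Two matrix constants

Fix $\lambda\ge1$, and call a matrix entry *large* if its absolute value is at least $1/\lambda$. A square matrix is *$j$-sparse* if it has unit diagonal and at most $j$ large entries in each row, counting the diagonal. Define
$$N_d(\lambda)=\sup\{B/j:\ \text{some } B\times B \text{ matrix of rank at most } d \text{ is } j\text{-sparse}\}.$$
Let $M_d(\lambda)$ be the same supremum restricted to $j=1$. It is the largest size of a matrix of rank at most $d$ with unit diagonal and all other entries in $(-1/\lambda,1/\lambda)$.

## 3 Simultaneous Coverage through Widening

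### 3.1 The coverage guarantee

**Theorem 1 (Distribution-free Scheffé bound).** Under Assumptions 1 and 2, for every $\lambda\ge1$,
$$\Pr(C^\lambda\text{ fails})\le N_d(\lambda)\,\alpha ,$$
and no smaller constant is valid for all $m$, $\alpha$ and distributions. Moreover,
$$N_d(\lambda)\le \frac{d(\lambda^2-1)}{\lambda^2-d}\qquad\text{for }\lambda>\sqrt d. \tag{1}$$
Suppose in addition that the residuals are i.i.d. given the training data, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the failure probability given the training and calibration data is at most
$$eN_d(\lambda)\Big\{\alpha+\frac{\log(1/\delta)}{m+1}\Big\}.$$

The next theorem describes the optimal constant. An *equiangular tight frame* consists of $n>d$ unit vectors in $\mathbb R^d$ whose pairwise inner products are $\pm1/\lambda_0$, where $\lambda_0^2=d(n-1)/(n-d)$. Such frames exist for $n=d+1$. They also exist for $n=2d$ whenever $2d-1$ is a prime power congruent to $1$ modulo $4$ (Strohmer and Heath, 2003).

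**Theorem 2 (The optimal constant).** Let $d\ge2$ and $\lambda>1$.

(a) $M_d(\lambda)\le N_d(\lambda)\le 2M_d(\lambda)$.

(b) $N_d(\lambda)\ge d$, with equality if and only if $\lambda\ge d$. If an equiangular tight frame with $n$ vectors exists, then $\lim_{\lambda\uparrow\lambda_0}N_d(\lambda)=n$, which is the value of the bound (1) at $\lambda_0$.

(c) For $0<c\le1$ and $d\ge\lceil4e/c^2\rceil$,
$$(d/4)^{1/(4c)}\le N_d(c\sqrt d)\le 2d^{\lceil 4e/c^2\rceil}.$$

(d) $N_d(\lambda)\asymp(1-1/\lambda)^{-(d-1)/2}$, with constants depending only on $d$.

(e) With $\theta=\arccos(1/\lambda)$, we have $\lceil\pi/\theta\rceil-1\le N_2(\lambda)\le\lceil\pi/\theta\rceil$.

Part (c) identifies Scheffé's $\sqrt d$ as a threshold. The loss in level is polynomial in $d$ if and only if $\lambda/\sqrt d$ stays bounded away from zero. Part (d) shows that any amount of widening removes the pathology of Example 2. Part (e) covers residuals that are random straight lines. For these, widening by 5% gives a failure probability of at most $11\alpha$, and $10\alpha$ can occur.

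### 3.2 Choice of $\lambda$

The worst-case factor can be wasteful for a particular distribution, and $d$ may be unknown. The following rule chooses $\lambda$ without another data split. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. The $s$-th largest of fewer than $s$ numbers is taken to be zero.

> **Algorithm 1 (Leave-one-out widening).**
>
> **Input:** residuals $r_1,\dots,r_m$; pointwise level $\alpha$; simultaneous level $\beta\in[\alpha,1)$.
>
> 1. Let $q_{-i}(x)$ be the $s$-th largest of $\{|r_j(x)|:1\le j\le m,\ j\ne i\}$.
> 2. Compute $S_i=\sup_x|r_i(x)|/q_{-i}(x)$ for $i=1,\dots,m$.
> 3. Let $\hat\lambda$ be the $\lfloor\beta(m+1)\rfloor$-th largest of $S_1,\dots,S_m$.
>
> **Output:** the band $C^{\hat\lambda}$, taken to be $\mathbb R$ everywhere if $\hat\lambda=\infty$.

**Theorem 3 (Validity and optimality).** Let $\lambda>1$.

(a) Under Assumption 1 alone, $C^{\hat\lambda}$ fails with probability at most $\beta$.

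(b) Under Assumption 2, if $\beta/\alpha\ge\lfloor N_d(\lambda)\rfloor+1$, then $\hat\lambda\le\lambda$ for every data set. In particular, $\alpha=\beta/(2d)$ gives $\hat\lambda\le\sqrt{2d}$.

(c) Suppose that $\beta\le1/4$ and $\beta/\alpha\le N_d(\lambda)/8$. There is an i.i.d. model of rank at most $d$ on a finite set $\mathcal X$ with the following property. Let $Q(x)$ be the $(1-\alpha)$-quantile of $|r_0(x)|$. Every band that is independent of $f^{(0)}$ and fails with probability at most $\beta$ has half-width greater than $\lambda Q(x)$ on at least half of $\mathcal X$, in expectation.

Part (c) applies even to bands built with full knowledge of the distribution. Thus, up to a universal factor, $N_d(\lambda)$ is the price of simultaneous prediction for any method.

## 4 Extension to Estimated Functions

In practice, study $i$ reports $\hat f^{(i)}=f^{(i)}+\epsilon^{(i)}$. The errors need not have low rank, and unequal study sizes make them non-exchangeable. Let $\hat q(x)$ be the $s$-th largest of $|\hat f^{(i)}(x)-\tilde f^{(i)}(x)|$, $1\le i\le m$. For a fixed function $\eta\ge0$, let $\hat C^\lambda$ be the band with center $\tilde f^{(0)}$ and half-width $\lambda(\hat q+\eta)$.

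**Assumption 3 (Independent errors).** Given $\mathcal F=\sigma(r_0,\dots,r_m)$, the errors $\epsilon^{(1)},\dots,\epsilon^{(m)}$ are independent.

**Theorem 4 (Coverage with estimation error).** Suppose Assumptions 1–3 hold, and let $\lambda\ge1$.

(a) If $\Pr(|\epsilon^{(i)}(x)|\le\eta(x)\text{ for all }x\mid\mathcal F)\ge1-\delta$ for each $i$, then
$$\Pr(\hat C^\lambda\text{ fails})\le N_d(\lambda)(\alpha+\delta).$$

(b) If $\mathcal X$ has $L$ points and each $\epsilon^{(i)}(x)$ has a median in $[-\eta(x),\eta(x)]$ given $\mathcal F$, then
$$\Pr(\hat C^\lambda\text{ fails})\le 3N_d(\lambda)\Big(\alpha+\frac{\log L}{m+1}\Big).$$

The coverage theorem of Shi et al. (2026) is pointwise and asymptotic, and it limits the number of studies relative to their sizes. Theorem 4 has none of these restrictions. For median-unbiased estimators, part (b) applies with $\eta=0$, however large the errors are.

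The term $\log L/(m+1)$ cannot be removed. Let $r_i\equiv1$ for $k$ randomly chosen studies and $r_i\equiv0$ for the rest. On $L=2^k$ points, let $\epsilon^{(i)}(x)=\pm r_i(x)$ with independent fair signs, and take $\eta=0$. Given $r_0\equiv1$, the function $\hat q$ vanishes somewhere with probability at least $1-(1-2^{1-k})^L\ge1/2$. The band then fails with probability at least $k/\{2(m+1)\}$, for every $\lambda$.

## 5 Dirichlet Weights without Widening

Example 2 places the mixing weights on a curve inside the simplex. A Dirichlet weight model excludes this behavior.

**Assumption 4 (Dirichlet weight model).** We have $f^{(i)}=\sum_{k=1}^K\pi_{ik}g_k$ with $K\ge2$, and the prediction $\tilde f^{(i)}$ is determined by the training data and the study-level covariate $W_i$. Given the training data, the pairs $(W_i,\pi_i)$ are i.i.d., $W_i$ takes at most $J$ values, and $\pi_i\mid W_i$ is Dirichlet.

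Let $F_k$ be the distribution function of a product of $k$ independent uniform variables, as in Fisher's combination test. For $t\le1$,
$$F_k(t)=t\sum_{j=0}^{k-1}\frac{\log^j(1/t)}{j!},$$
and $F_k(t)=1$ for $t>1$.

**Theorem 5 (Unwidened intervals).** Suppose Assumption 4 holds.

(a) For all bases, predictors and Dirichlet parameters,
$$\Pr(C^1\text{ fails})\le2^{K-1}F_{K-1}(J\alpha).$$

(b) Let $J=1$, $\pi_i\sim\mathrm{Dirichlet}(a)$, and $\tilde f^{(i)}=\sum_k\tilde\pi_kg_k$ for a fixed probability vector $\tilde\pi$ with positive entries. Define
$$h=\max\Big\{|S|:\ \sum_{k\in S}\tilde\pi_k\le\tfrac12\Big\}.$$
Then, with constants depending only on $a$ and $\tilde\pi$,
$$\sup_{\mathcal X,\,g_1,\dots,g_K}\Pr(C^1\text{ fails})\asymp\alpha\log^{h-1}(e/\alpha).$$
The linear bases $g_k(x)=x_k$ on $[0,1]^K$ attain this order.

The exponent is determined by the center of the band and is unaffected by the Dirichlet parameters. For $K=3$, the predicted weights $(0.4,0.3,0.3)$ give order $\alpha$, whereas $(0.6,0.2,0.2)$ give order $\alpha\log(e/\alpha)$. When one predicted weight is at least $1/2$, we have $h=K-1$. The power of the logarithm in part (a) is therefore optimal.

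## 6 Concluding Remarks

We have shown that low rank converts pointwise conformal intervals into simultaneous bands, at a price that does not depend on the covariate space. The price is characterized up to a universal factor, and Algorithm 1 achieves it without knowing the rank.

Several limitations remain. The choice $\alpha=\beta/(2d)$ requires $m+1\ge2d/\beta$, which exceeds the size of many meta-analyses, although the validity of Algorithm 1 requires only $m+1\ge1/\beta$. Theorems 3 and 5 concern exactly observed residuals, and Theorem 5 requires discrete study-level covariates. We have not examined empirical performance.

We also leave two questions open. We do not know whether $N_d(\lambda)=M_d(\lambda)$ in general. In addition, the exponents in Theorem 2(c) do not match. By Theorem 2(a), closing that gap is purely a question about approximate identity matrices.

## A Proofs

### A.1 Notation and proof strategy

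Fix $\lambda\ge1$. In a finite family of functions $(r_l)$, call the index $i$ *$j$-exposed* if there is a point $x$ such that
$$r_i(x)\ne0\qquad\text{and}\qquad\#\{l:\lambda|r_l(x)|\ge|r_i(x)|\}\le j .$$
The count includes $i$ itself. The band $C^\lambda$ fails exactly when the index $0$ is $s$-exposed in $(r_0,\dots,r_m)$. We bound the number of exposed indices deterministically and then use exchangeability.

For a matrix $V=(v_{il})$ of rank $d'\le d$, we write $v_{il}=u_i^\top b_l$, where the vectors $u_i$ span $\mathbb R^{d'}$. We use two published results.

- **Optimal designs** (Kiefer and Wolfowitz, 1960). If $u_1,\dots,u_B$ span $\mathbb R^{d'}$, there is a probability vector $w$ such that $\Sigma=\sum_iw_iu_iu_i^\top$ is invertible and $u_i^\top\Sigma^{-1}u_i\le d'$ for all $i$.
- **Kernels** (Agarwal et al., 2005; Chan, 2006). For $0<\varepsilon<1$, every finite set $P\subset\mathbb R^d$ has a subset of at most $C_d\varepsilon^{-(d-1)/2}$ points whose width in each direction is at least $1-\varepsilon$ times that of $P$.

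### A.2 Lemmas

**Lemma A1.** A finite family in a space of dimension at most $d$ has at most $jN_d(\lambda)$ indices that are $j$-exposed.

**Lemma A2.** Let $V$ be a $j$-sparse $B\times B$ matrix whose rows have weights $w_i\ge0$. Suppose that in every column the rows with a large entry have total weight at least one. Then $B/j\le\sum_iw_i$.

**Lemma A3.** For $\lambda>1$ and $\theta=\arccos(1/\lambda)$, we have $M_2(\lambda)=\lceil\pi/\theta\rceil-1$.

**Lemma A4.** Let $P$ be a Dirichlet law on $K$ coordinates, and let $\pi_0\sim P$. There are $2^{K-1}$ sets $O_\sigma(\pi_0)$ such that every half-space $\{\pi:c^\top\pi\ge c^\top\pi_0\}$ contains one of them. For each $\sigma$, the variable $P(O_\sigma(\pi_0))$ is a product of $K-1$ independent uniform variables.

**Lemma A5.** Let $Z_1,\dots,Z_m$ be i.i.d. with law $P$, and let $A$ be an independent random set. Suppose that $P(A)$ is stochastically at least $c$ times a product of $k\ge1$ independent uniform variables. Then $A$ contains fewer than $s$ of the $Z_i$ with probability at most $F_k(\alpha/c)$.

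### A.3 Proof of Theorem 1

**Step 1: Coverage.** By exchangeability, all $m+1$ indices have the same probability of being $j$-exposed. Lemma A1 gives
$$\Pr(0\text{ is }j\text{-exposed})\le\frac{jN_d(\lambda)}{m+1}\qquad\text{for every integer }j\ge1. \tag{A1}$$
Taking $j=s$ proves the coverage bound.

**Step 2: Optimality.** Let $V$ be a $j$-sparse $B\times B$ matrix of rank at most $d$, and view its columns as functions on $\{1,\dots,B\}$. Take $m\ge\max(B,j)$ and $\alpha=j/(m+1)$. Let the residuals be a uniformly random ordering of these columns and $m+1-B$ zero functions. Column $l$ is $j$-exposed at the point $l$. The failure probability is therefore $B/(m+1)=(B/j)\alpha$.

**Step 3: The explicit bound.** For the same $V$, let $w$ be an optimal design on the vectors $u_i$. Fix a column $l$, and put $\mu=\max_i|v_{il}|\ge1$. Let $p$ be the total weight of the rows with a large entry in this column. By the Cauchy–Schwarz inequality,
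$$\mu^2\le d\,b_l^\top\Sigma b_l=d\sum_iw_iv_{il}^2\le d\mu^2\{p+(1-p)\lambda^{-2}\}.$$
Hence $p\ge(\lambda^2-d)/\{d(\lambda^2-1)\}$. Dividing $w$ by this lower bound and applying Lemma A2 proves (1).

**Step 4: The conditional guarantee.** Let $R$ be the conditional failure probability. Then $\mathbb E R^k$ is the probability that the band fails for each of $k$ conditionally independent targets. On this event, all $k$ targets are $(s+k-1)$-exposed in the combined family of size $m+k$.

Given that this family has $B$ such indices, they form a uniformly random subset of size $B$. This subset contains the $k$ targets with probability $\binom Bk/\binom{m+k}k\le\{B/(m+k)\}^k$. By Lemma A1,
$$\mathbb E R^k\le\Big\{\frac{N_d(\lambda)(s+k-1)}{m+k}\Big\}^k.$$
Markov's inequality with $k=\lceil\log(1/\delta)\rceil$ completes the proof. ∎

### A.4 Proof of Theorem 2

Throughout, $V$ is a $j$-sparse $B\times B$ matrix of rank $d'\le d$.

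**Part (a).** The first inequality holds by definition. For the second, join distinct indices $i$ and $l$ when $v_{il}$ or $v_{li}$ is large. This graph has at most $B(j-1)$ edges. By Turán's theorem, it has an independent set of size at least $B/(2j-1)$. The corresponding principal submatrix is $1$-sparse, so $B\le(2j-1)M_d(\lambda)$.

**Part (b).** The identity matrix gives $N_d(\lambda)\ge d$.

Suppose that $\lambda\ge d$. Choose a set $I$ of $d'$ vectors $u_i$ with maximal absolute determinant. By Cramer's rule, each $u_l$ equals $\sum_{i\in I}c_iu_i$ with $|c_i|\le1$. Thus $1=u_l^\top b_l\le\sum_{i\in I}|v_{il}|$, and every column has a large entry in a row of $I$. Lemma A2 gives $B/j\le d$.

The Gram matrix of an equiangular tight frame is $1$-sparse for $\lambda<\lambda_0$, so $N_d(\lambda)\ge n$ for these $\lambda$. The case $n=d+1$ has $\lambda_0=d$ and completes the characterization of equality. Finally,
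$$\lambda_0^2-1=\frac{n(d-1)}{n-d},\qquad\lambda_0^2-d=\frac{d(d-1)}{n-d}>0.$$
The bound (1) is therefore continuous at $\lambda_0$ and equals $n$ there.

**Part (c).** For the upper bound, let $\lambda=c\sqrt d$ and $k=\lceil4e/c^2\rceil$. The entrywise $k$-th power of $V$ is $j$-sparse with parameter $\lambda^k$. Its rank is at most
$$D=\binom{d+k-1}{k}\le(2ed/k)^k\le\lambda^{2k}/2 .$$
By (1), $B/j\le2D\le2d^k$.

For the lower bound, choose a prime $p\in(\sqrt d/2,\sqrt d]$ and let $k=\lfloor1/(2c)\rfloor$. Then $k/p<1/\lambda<1$. Consider the $p^{k+1}$ polynomials of degree at most $k$ over $\mathbb F_p$. The normalized indicators of their graphs are unit vectors in $\mathbb R^{p^2}$, with pairwise inner products in $[0,k/p]$. Hence $M_d(\lambda)\ge p^{k+1}\ge(d/4)^{1/(4c)}$.

**Part (d).** Apply the kernel theorem to $\{\pm u_i\}$ with $\varepsilon=1-1/\lambda$. The functional $u\mapsto u^\top b_l$ has range of length at least $2$ on this set, and so at least $2/\lambda$ on the kernel. Every column thus has a large entry in a row represented in the kernel. Lemma A2 gives the upper bound.

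For the lower bound, let $\theta=\arccos(1/\lambda)$. Take a maximal family of unit vectors whose pairwise inner products lie in $(-1/\lambda,1/\lambda)$. The caps of angular radius $\theta$ around these vectors and their negatives cover the sphere. Hence $M_d(\lambda)\ge c_d\theta^{-(d-1)}$, and $\theta^2\asymp1-1/\lambda$.

**Part (e).** By Lemma A3, it suffices to show that $B/j\le M_2(\lambda)+1$. If $V$ has rank one, a row maximizing $|u_i|$ is large in every column, and Lemma A2 applies.

Otherwise, arrange the antipodal pairs of vertices of the polygon $\mathrm{conv}\{\pm u_i\}$ in cyclic order. Let $\mu_l=\max_i|v_{il}|\ge1$. The pairs $\pm u$ with $|u^\top b_l|\ge\mu_l/\lambda$ form a nonempty arc $A_l$. Choose a vertex $z_l$ with $z_l^\top b_l=\mu_l$. For any collection of pairwise disjoint arcs, the matrix $(z_i^\top b_l/\mu_l)$ indexed by that collection is $1$-sparse. At most $M_2(\lambda)$ arcs can therefore be pairwise disjoint.

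Select any one pair of vertices. The arcs that avoid it are intervals on a line. Repeatedly selecting the first right endpoint of an interval not yet hit, we hit all of them with at most $M_2(\lambda)$ further pairs. Lemma A2, with unit weights on the selected rows, completes the proof. ∎

### A.5 Proof of Theorem 3

Write $t=\lfloor\beta(m+1)\rfloor$.

**Part (a).** For $0\le i\le m$, define $S_i^*$ as in Algorithm 1, but compute the denominator from all indices in $\{0,\dots,m\}\setminus\{i\}$. These scores are exchangeable, and $S_0^*=\sup_x|r_0(x)|/q(x)$. Adding a number to a list cannot decrease its $s$-th largest element, so $S_i^*\le S_i$ for $i\ge1$.

Failure implies $S_0^*>\hat\lambda$. In that case, at most $t$ of the $m+1$ scores $S_i^*$ are at least $S_0^*$. By exchangeability, this has probability at most $t/(m+1)\le\beta$.

**Part (b).** If $S_i>\lambda$, then $i$ is $s$-exposed in $(r_1,\dots,r_m)$. By Lemma A1, the number of such indices is at most
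$$sN_d(\lambda)<s(\lfloor N_d(\lambda)\rfloor+1)\le t.$$
Hence $\hat\lambda\le\lambda$. The last claim follows because (1) gives $N_d(\sqrt{2d})\le2d-1$.

**Part (c).** Let $M=M_d(\lambda)$, and take a $1$-sparse $M\times M$ matrix of rank at most $d$. Put $\rho=4\beta/M$. Then $M\rho\le1$, and $\rho\le\alpha$ by the argument for Theorem 2(a). Let $\mathcal X=\{1,\dots,M\}$ and $\tilde f^{(i)}=0$. Let $f^{(i)}$ equal each column, and the negative of each column, with probability $\rho/2$, and let it vanish otherwise.

For every $x$, we have $\Pr(|r_0(x)|\ge1/\lambda)=\rho\le\alpha$. Since the support is finite, $\lambda Q(x)<1$. A band with half-width less than one at the point $l$ excludes column $l$ or its negative. If $X$ is the number of such points, then $\beta\ge(\rho/2)\,\mathbb EX$. Thus $\mathbb EX\le M/2$. ∎

### A.6 Proof of Theorem 4

Let $\tau$ be the least $j$ for which $0$ is $j$-exposed, with $\tau=\infty$ if there is none. This variable is $\mathcal F$-measurable. Suppose that a positive integer-valued variable $Z$, independent of $\mathcal F$, satisfies
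$$\Pr(\hat C^\lambda\text{ fails}\mid\mathcal F)\le\Pr(Z\ge\tau\mid\mathcal F).$$
Conditioning on $Z$ and using (A1), the failure probability is then at most $N_d(\lambda)\,\mathbb EZ/(m+1)$. We construct such a $Z$ in each case.

Call calibration study $i$ *reliable at $x$* if $|r_i(x)+\epsilon^{(i)}(x)|\ge|r_i(x)|-\eta(x)$. Suppose the band fails at $x$. Every reliable study with $\lambda|r_i(x)|\ge|r_0(x)|$ then has an observed absolute residual greater than $\hat q(x)$. There are at most $s-1$ such studies.

**Part (a).** Let $T$ be the number of studies for which $|\epsilon^{(i)}|\le\eta$ is violated somewhere. Failure implies $\tau\le s+T$. Given $\mathcal F$, the variable $T$ is stochastically at most $\mathrm{Binomial}(m,\delta)$. We may therefore take $Z=s+\mathrm{Binomial}(m,\delta)$.

**Part (b).** Condition on $\mathcal F$ and fix $x$. The studies are reliable at $x$ independently, each with probability at least $1/2$. Inspect them in decreasing order of $|r_i(x)|$, continuing with fair coins after the last one. Let $Z_x$ be the number of inspections needed for $s$ successes. It is stochastically at most the number $Y$ of fair tosses needed for $s$ heads.

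The studies with $\lambda|r_i(x)|\ge|r_0(x)|$ form an initial segment of this order. If the band fails at $x$, that segment has length at most $Z_x-1$, so $\tau\le Z_x$. By the union bound, we may define $Z$ through
$$\Pr(Z\ge j)=\min\{1,L\Pr(Y\ge j)\}.$$
Then $\mathbb E(3/2)^Z\le L\,\mathbb E(3/2)^Y=3^sL$. Jensen's inequality gives
$$\mathbb EZ\le\frac{s\log3+\log L}{\log(3/2)}\le3(s+\log L).\qquad∎$$

### A.7 Proof of Theorem 5

We condition on the training data. Each $F_k$ is concave on $[0,\infty)$, because its density $\log^{k-1}(1/t)/(k-1)!$ is nonincreasing on $(0,1)$.

**Step 1: Part (a).** Suppose that $W_0=w$, a value of probability $p_w$, and that $C^1$ fails at $x$. Put $c=\mathrm{sgn}(r_0(x))\,(g_1(x),\dots,g_K(x))$. Any study with $W_i=w$ and $c^\top\pi_i\ge c^\top\pi_0$ satisfies $|r_i(x)|\ge|r_0(x)|$.

By Lemma A4, one of the sets $\{w\}\times O_\sigma(\pi_0)$ contains fewer than $s$ calibration studies. Lemma A5 and concavity give
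$$\Pr(C^1\text{ fails})\le2^{K-1}\sum_wp_wF_{K-1}(\alpha/p_w)\le2^{K-1}F_{K-1}(J\alpha).$$

**Step 2: The upper bound in part (b).** Write $\tilde\pi(S)=\sum_{k\in S}\tilde\pi_k$. Choose $\varepsilon\in(0,1/4]$ such that $\tilde\pi(S)>1/2$ implies $\tilde\pi(S)\ge1/2+2\varepsilon$.

Suppose that $C^1$ fails at $x$, so that the numbers $g_k(x)$ are not all equal. Apply an affine map to them to obtain $b\in[0,1]^K$ with $\min_kb_k=0$, $\max_kb_k=1$, and
$$t:=b^\top\pi_0<\mu:=b^\top\tilde\pi .$$
Fewer than $s$ calibration weights lie in
$$E=\{\pi:b^\top\pi\le t\}\cup\{\pi:b^\top\pi\ge2\mu-t\}.$$
Let $S=\{k:b_k\le\varepsilon\}$, a nonempty proper subset. There are three cases.

*Case 1: $\tilde\pi(S)>1/2$.* Then $\mu\le\varepsilon+1-\tilde\pi(S)\le1/2-\varepsilon$. Hence $E$ contains $\{\pi_k\ge1-2\varepsilon\}$ for any $k$ with $b_k=1$.

*Case 2: $t\ge\varepsilon/2$.* Then $E$ contains $\{\pi_k\ge1-\varepsilon/2\}$ for any $k$ with $b_k=0$.

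*Case 3: $\tilde\pi(S)\le1/2$ and $t<\varepsilon/2$.* Here $|S|\le h$. For a weight vector $\pi$, put $R=\sum_{k\notin S}\pi_k$ and $\pi'=(\pi_k)_{k\in S}/(1-R)$. Under the Dirichlet law, $R$ is beta, $\pi'$ is Dirichlet, and the two are independent.

Let $u=b_S^\top\pi_0'\le\varepsilon$. We have $t\ge u+R_0(\varepsilon-u)$. It follows that $u<\varepsilon/2$, and hence $t\ge u+\varepsilon R_0/2$. Since $b^\top\pi\le b_S^\top\pi'+R$, Lemma A4 shows that for some $\sigma$,
$$E\supseteq\{\pi:\ \pi'\in O_\sigma(\pi_0'),\ R\le\varepsilon R_0/2\}.$$
When $|S|=1$, the condition on $\pi'$ is vacuous.

The distribution function $H$ of $R$ is comparable to a power on $[0,1]$, so $H(\varepsilon r/2)\ge cH(r)$ for a constant $c\in(0,1)$. For fixed $S$ and $\sigma$, the displayed set therefore has probability at least $c$ times a product of $|S|$ independent uniform variables.

Cases 1 and 2 involve finitely many fixed sets of positive probability, and Case 3 involves finitely many pairs $(S,\sigma)$. After decreasing $c$ if necessary, Lemma A5 and the union bound give
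$$\Pr(C^1\text{ fails})\le CF_h(\alpha/c)\le C'\alpha\log^{h-1}(e/\alpha).$$

**Step 3: The lower bound in part (b).** Take $g_k(x)=x_k$ on $[0,1]^K$. At the single point $x=(1,0,\dots,0)$ there are almost surely no ties. The band fails there with probability $s/(m+1)\ge\alpha/2$. We may therefore assume that $h\ge2$ and that $\alpha$ is small.

Relabel so that $\tilde\pi(\{1,\dots,h\})\le1/2$. Define $y_k(\pi)=\pi_k$ for $k<h$ and $y_h(\pi)=\sum_{k>h}\pi_k$. Let $a'_1,\dots,a'_h$ be the corresponding Dirichlet parameters. On the cube $(0,1/(2h)]^h$, the density of $y(\pi)$ is comparable to $\prod_ky_k^{a_k'-1}$.

Put $z=y(\pi_0)$ and $\zeta=\min\{1/(2h^2),\tilde\pi_1/h\}$. Suppose that
$$z_h\le z_k\le\zeta\qquad\text{for all }k<h. \tag{A2}$$
The linear function $\ell(\pi)=\sum_{k\le h}y_k(\pi)/z_k$ equals $x^\top\pi/z_h$ for some $x\in[0,1]^K$. It satisfies
$$\ell(\pi_0)=h,\qquad0\le\ell\le1/z_h,\qquad2\ell(\tilde\pi)\ge\frac1{z_h}+\frac{2\tilde\pi_1}{z_1}\ge\frac1{z_h}+2h.$$
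Consequently, $\ell(\tilde\pi)>h$ and $\ell(\pi)-\ell(\tilde\pi)<\ell(\tilde\pi)-h$ for all $\pi$. Thus $|r_i(x)|\ge|r_0(x)|$ forces $\ell(\pi_i)\le h$, and so $y_k(\pi_i)\le hz_k$ for every $k$. Given $\pi_0$, this has probability at most $C\prod_ku_k$, where $u_k=z_k^{a_k'}$ and $C\ge1$ is a constant.

If $C\prod_ku_k\le\alpha/4$, the expected number of such calibration studies is at most $s/2$. By Markov's inequality, the band then fails with conditional probability at least $1/2$.

It remains to bound the probability of these conditions on $\pi_0$. Fix $\kappa>0$ such that $\kappa\le1/(2h)$ and $\kappa\le a_k'/(2a_h')$ for all $k<h$. Consider the region
$$\alpha^\kappa\le u_k\le\zeta^{a_k'}\quad(k<h),\qquad0<u_h\le\frac{\alpha}{4C\prod_{k<h}u_k}.$$
In this region $u_h\le\alpha^{1/2}$, which implies (A2). The density of $(u_1,\dots,u_h)$ is bounded below there by a positive constant. For small $\alpha$, the volume of the region is
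$$\frac\alpha{4C}\prod_{k<h}\log\big(\zeta^{a_k'}\alpha^{-\kappa}\big)\ge c\,\alpha\log^{h-1}(e/\alpha).\qquad∎$$

### A.8 Proof of Lemmas

*Proof of Lemma A1.* For each $j$-exposed index $i$, choose a witnessing point $x_i$. Consider the matrix $v_{il}=r_l(x_i)/r_i(x_i)$, where $i$ and $l$ range over the exposed indices. It has rank at most $d$ and is $j$-sparse. ∎

*Proof of Lemma A2.* We have
$$B\le\sum_l\sum_iw_i\mathbf 1\{v_{il}\text{ is large}\}\le j\sum_iw_i.\qquad∎$$

*Proof of Lemma A3.* Unit vectors along $n\ge2$ equally spaced lines in the plane have a $1$-sparse Gram matrix when $n<\pi/\theta$. Conversely, let $V$ be a $1$-sparse $n\times n$ matrix of rank at most two. We show that $n<\pi/\theta$. Since $\theta<\pi/2$, we may assume $n\ge3$.

No two rows are proportional, because $|v_{il}v_{li}|<1$. After sign changes and relabeling, the vectors $u_1,\dots,u_n$ have increasing angles in $[0,\pi)$. Extend the sequence by $u_{i+n}=-u_i$, and put $c_i=1/\det(u_i,u_{i+1})>0$. The vector $c_{i-1}u_{i-1}+c_iu_{i+1}$ is parallel to $u_i$, so
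$$c_{i-1}u_{i-1}+c_iu_{i+1}=\mu_i(c_{i-1}+c_i)u_i$$
for some $\mu_i$. Taking the inner product with $b_i$ gives $|\mu_i|<1/\lambda$.

Fix $k$. The numbers $\varphi_i=\det(u_k,u_i)$ satisfy the same recursion. They are positive for $k<i<k+n$ and vanish at both ends. Let $y_i=\sin\{\pi(i-k)/n\}$. For $k<i<k+n-1$,
$$2y_iy_{i+1}\le y_i^2\frac{\varphi_{i+1}}{\varphi_i}+y_{i+1}^2\frac{\varphi_i}{\varphi_{i+1}}.$$
Multiplying by $c_i$ and summing gives
$$2\sum_ic_iy_iy_{i+1}\le\sum_i\mu_i(c_{i-1}+c_i)y_i^2,$$
where both sums run over one period of length $n$.

Now average over $k=1,\dots,n$. The averages of $y_i^2$ and $y_iy_{i+1}$ are $1/2$ and $\cos(\pi/n)/2$, respectively. Hence $\cos(\pi/n)<1/\lambda$, which means $n<\pi/\theta$. ∎

*Proof of Lemma A4.* The stick-breaking coordinates $V_k=\pi_k/(\pi_k+\dots+\pi_K)$, $k<K$, are independent beta variables. Let $v_k$ be their values at $\pi_0$. For $\sigma\in\{-1,1\}^{K-1}$, define
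$$O_\sigma(\pi_0)=\{\pi:\ \sigma_k(V_k-v_k)\ge0\text{ for all }k<K\}.$$
The distributional claim follows from the probability integral transform.

Next, put $Y_K=c_K$ and $Y_k=V_kc_k+(1-V_k)Y_{k+1}$, so that $Y_1=c^\top\pi$. Let $y_k$ be the values at $\pi_0$. Then
$$Y_k-y_k=(V_k-v_k)(c_k-y_{k+1})+(1-V_k)(Y_{k+1}-y_{k+1}).$$
Choose $\sigma_k$ so that $\sigma_k(c_k-y_{k+1})\ge0$. Backward induction gives $Y_1\ge y_1$ on $O_\sigma(\pi_0)$. ∎

*Proof of Lemma A5.* Let $U_{(s)}$ be the $s$-th smallest of $m$ uniform variables, independent of each other and of $A$. The probability in question equals $\Pr\{P(A)<U_{(s)}\}$, which is at most $\mathbb EF_k(U_{(s)}/c)$. The function $F_k$ is concave and nondecreasing, and $\mathbb EU_{(s)}=s/(m+1)\le\alpha$. Jensen's inequality gives the bound $F_k(\alpha/c)$. ∎
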